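# A Short Proof of Maximum Bias Bounds for Robust Regression over (c, γ)-Contamination Neighborhoods, with a Correction to the Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ando and Kimura (2015) stated upper and lower bounds for the maximum asymptotic bias, over $(c,\gamma)$-contamination neighborhoods, of regression estimates that minimize a monotone loss functional of the absolute residuals. Under their conditions on the loss and the model, we give a short proof of the upper bound. We show that the lower bound is false as stated, already for small total variation neighborhoods of a Gaussian model, and we prove it under a corrected domination condition. The proof spreads the contamination along a line segment and needs neither compactness nor control of the intercept. The corrected condition is automatic for $\varepsilon$-contamination, so the formula of Berrendero and Zamar (2001) is recovered in full.

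*AMS 2000 Subject classifications:* Primary 62F35, Secondary 62J05

*Key words:* maximum asymptotic bias, robust regression, $(c,\gamma)$-contamination, total variation, counterexample

## 1. Introduction

The maximum asymptotic bias, due to Huber (1964), measures how far an estimate can be moved by a given amount of contamination. Martin, Yohai and Zamar (1989) computed it for regression S-estimates with known intercept and elliptical regressors, and Yohai and Zamar (1993) studied it for residual admissible estimates. Berrendero and Zamar (2001) removed both restrictions on the model and found a formula for estimates that minimize a monotone loss functional. Berrendero, Mendes and Tyler (2007) applied that formula to CM-estimates. These results concern $\varepsilon$-contamination.

The $(c,\gamma)$-neighborhoods of Ando and Kimura (2003) allow mass to be removed selectively as well as added. Ando and Kimura (2004) bounded the bias of S-estimates over them. The main theorem (Theorem 3.1) of Ando and Kimura (2015), cited below as AK, treats general loss functionals. Its proof follows Berrendero and Zamar. It uses three lemmas on optimal intercepts, attainment of infima and strict monotonicity. It then concentrates the contamination near one remote point, extracts convergent subsequences of estimates, and separately excludes a diverging intercept.

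In this paper we replace the remote point by a long segment lying in the wrong regression hyperplane. Under a fit with smaller slope, the residuals on this segment are uniform on a long interval. The intercept only translates that interval, so one inequality covers all competing fits, and the lemmas and subsequences become unnecessary. Two ideas are kept from the works above: comparison with the true parameter for the upper bound, and high-leverage contamination on a wrong hyperplane for the lower bound.

We obtain the upper bound of AK at full strength. **We do not obtain their lower bound in its stated generality, because it is false.** That bound is a supremum over families of removed measures satisfying a condition A3. We exhibit such a family whose bound exceeds the true maximum bias. We prove the same bound under a condition A3\*, which is the inequality that the argument of AK needs. We also give a pair of bounds that involves neither condition and whose two sides differ only by "$<$" versus "$\le$".

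Section 2 fixes the notation and assumptions. Section 3 states the bounds, and Section 4 states the counterexample. The proofs are in Section 5.

## 2. Preliminaries

Let $y=\alpha_0+\theta_0'x+u$, where $x\in R^p$ has distribution $G_0$ and the error $u$ is independent of $x$ with distribution $F_0$. Write $H_0$ for the law of $(y,x)$ and $\mathcal M$ for the set of probability measures on $R^{p+1}$. We use the usual normalization by equivariance: $\alpha_0=0$, $\theta_0=0$, and bias is measured in the Euclidean norm.

For $0\le\gamma<1$ and $1-\gamma\le c<\infty$, the $(c,\gamma)$-neighborhood is

$$\mathcal P(c,\gamma)=\{H\in\mathcal M:\ H(B)\le cH_0(B)+\gamma\ \text{ for all Borel sets } B\}.\tag{2.1}$$

The case $c=1-\gamma$ is $\varepsilon$-contamination with $\varepsilon=\gamma$, and $c=1$ is total variation. Put $\lambda=(c+\gamma-1)/c$, and let $\mathcal W$ be the set of measures $0\le W\le H_0$ of mass $\lambda$. Since $c(1-\lambda)=1-\gamma$,

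$$c(H_0-W)+\gamma K\in\mathcal P(c,\gamma)\qquad(W\in\mathcal W,\ K\in\mathcal M).\tag{2.2}$$

For a finite measure $Q$ and $v\ge0$, put

$$F_{Q,\alpha,\theta}(v)=Q(|y-\alpha-\theta'x|\le v),\qquad F_{\alpha,\theta}=F_{H_0,\alpha,\theta}.$$

Measures on $[0,\infty)$ are identified with their distribution functions, and inequalities between them are pointwise inequalities of these functions. The point mass at $0$ is $\delta_0$.

Given a loss functional $J$, the estimate $(T_0(H),T(H))$ is any minimizer of $J(F_{H,\alpha,\theta})$ over $(\alpha,\theta)$. As in AK, a minimizer is assumed to exist. The maximum asymptotic bias is

$$B_T(c,\gamma)=\sup\{\|T(H)\|:\ H\in\mathcal P(c,\gamma)\}.$$

Let $\mathcal L^+$ be the set of distributions on $[0,\infty)$, and let $\mathcal L_c^+$ consist of those continuous on $(0,\infty)$. The following are the assumptions of AK.

**A1.**

(a) If $F,G\in\mathcal L^+$ and $F\le G$ on $[0,\infty)$, then $J(F)\ge J(G)$.

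(b) Let $F_n,G_n\in\mathcal L_c^+$ converge pointwise to possibly substochastic $F,G$ that are continuous on $(0,\infty)$, with $G(\infty)\ge1-\gamma$. If $F\le G$ on $(0,\infty)$, then $\lim J(F_n)\ge\lim J(G_n)$.

(c) Let $U_n$ be uniform on $[n-1/n,n+1/n]$. For $F\in\mathcal L_c^+$ and $G\in\mathcal L^+$,

$$J((1-\gamma)F+\gamma\delta_\infty):=\lim_{n\to\infty}J((1-\gamma)F+\gamma U_n)\ \ge\ J((1-\gamma)F+\gamma G).$$

In (a) and (b), the conclusion is strict if $F<G$ throughout the stated range.

**A2.** $F_0$ has a positive, even, strictly unimodal density $f_0$, and $G_0(\theta'x=a)<1$ for all $\theta\ne0$ and $a\in R$.

Since $u$ has a density, $F_{Q,\alpha,\theta}$ is continuous whenever $Q\le cH_0$. Also, for $v>0$ we have $F_{\alpha,\theta}(v)=E\,h_v(\alpha+\theta'x)$ with $h_v(s)=F_0(s+v)-F_0(s-v)$. This function is even, and $h_v'(s)=f_0(s+v)-f_0(s-v)<0$ for almost all $s>0$. Hence, as Berrendero and Zamar (2001, Lemma 5) observed,

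$$k\mapsto F_{k\alpha,k\theta}(v)\ \text{ is strictly decreasing on }[0,\infty)\qquad(v>0,\ (\alpha,\theta)\neq0).\tag{2.3}$$

In particular, $F_{\alpha,\theta}\le F_{0,0}$.

## 3. Main results

For a family $\xi=\{W_{\alpha,\theta}:\alpha\in R,\ \theta\in R^p\}$ in $\mathcal W$, define

$$F^\xi_{\alpha,\theta}=F_{H_0-W_{\alpha,\theta},\,\alpha,\theta},\qquad d_\xi=J(cF^\xi_{0,0}+\gamma\delta_\infty),\qquad m_\xi(t)=\inf_{\|\theta\|=t}\ \inf_{\alpha\in R}J(cF^\xi_{\alpha,\theta}+\gamma\delta_0).$$

The family $\hat\xi$ removes from $H_0$ the mass $\lambda$ on which $|y-\alpha-\theta'x|$ is largest, and $\xi^*$ removes the mass $\lambda$ on which it is smallest. Thus

$$F^{\hat\xi}_{\alpha,\theta}=\min(F_{\alpha,\theta},1-\lambda),\qquad F^{\xi^*}_{\alpha,\theta}=\max(F_{\alpha,\theta}-\lambda,0).\tag{3.1}$$

AK consider the class $\mathcal F_\lambda$ of families with the following property.

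**A3.** (a) For $(\alpha,\theta)\ne0$, $F^\xi_{k\alpha,k\theta}(v)$ decreases strictly in $k>0$ while its value lies in $(0,1-\lambda)$. (b) $0<F^\xi_{\alpha,\theta}(v)\le F^\xi_{0,0}(v)$ for all $v>0$.

Their main theorem asserts that, under A1 and A2,

$$\sup_{\xi\in\mathcal F_\lambda}m_\xi^{-1}(d_\xi)\ \le\ B_T(c,\gamma)\ \le\ m_{\hat\xi}^{-1}(d_{\xi^*}).\tag{3.2}$$

We replace A3 by the following condition, in which the removed measure stays fixed while the competing fit $(a,\beta)$ varies.

**A3\*.** $F_{H_0-W_{\alpha,\theta},\,a,\beta}\le F^\xi_{0,0}$ for all $\alpha,a\in R$ and all $\|\beta\|<\|\theta\|$.

To avoid presupposing that inverses exist, we write

$$m^-(d)=\sup\{t\ge0:m(t)<d\},\qquad m^+(d)=\sup\{t\ge0:m(t)\le d\},$$

with $\sup\emptyset=0$. If $m$ is nondecreasing and $m(t)=d$ has exactly one root, both numbers equal that root $m^{-1}(d)$.

**Theorem 3.1.** *Assume A1 and A2. Then*

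(a) $B_T(c,\gamma)\le m_{\hat\xi}^+(d_{\xi^*})$;

(b) $B_T(c,\gamma)\ge m_\xi^-(d_\xi)$ *for every family $\xi$ satisfying* A3\*.

**Remark 3.1.** By (2.3), (3.1) and A1(a), multiplying $(\alpha,\theta)$ by $k\in[0,1]$ does not increase $J(cF^{\hat\xi}_{\alpha,\theta}+\gamma\delta_0)$. So $m_{\hat\xi}$ is nondecreasing, and part (a) is the upper bound in (3.2) whenever the inverse there is well defined.

**Remark 3.2.** Condition A3\* holds for $\hat\xi$, because every $W\in\mathcal W$ satisfies

$$F_{H_0-W,a,\beta}\le\min(F_{a,\beta},1-\lambda)\le F^{\hat\xi}_{0,0}.$$

It also holds for every constant family $W_{\alpha,\theta}\equiv W$ satisfying A3(b), for example $W=\lambda H_0$.

When $\lambda=0$, the only family is $W_{\alpha,\theta}\equiv0$, and we drop the subscript $\xi$. We then recover Theorem 1 of Berrendero and Zamar (2001).

**Corollary 3.1.** *Assume A1, A2 and $c=1-\gamma$. Then $m$ is strictly increasing and $B_T(1-\gamma,\gamma)=m^-(d)=m^+(d)$.*

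The last result of this section is a supplement and is not used for Theorem 3.1. For $W\in\mathcal W$, let $m_W$ be the function $m_\xi$ of the constant family $W$, and put

$$e_W=\inf_{a,\beta}J(cF_{H_0-W,a,\beta}+\gamma\delta_\infty).$$

**Theorem 3.2.** *Assume A1 and A2. Then*

$$\sup_{W\in\mathcal W}m_W^-(e_W)\ \le\ B_T(c,\gamma)\ \le\ \sup_{W\in\mathcal W}m_W^+(e_W).$$

## 4. A counterexample under the Gaussian model

A contaminated distribution is built from a single removed measure $W_{\alpha,\theta}$. At another fit $(a,\beta)$, its residual distribution therefore involves $F_{H_0-W_{\alpha,\theta},a,\beta}$. Equations (5.13) and (5.15) of AK replace this by $F^\xi_{a,\beta}$, which is formed with $W_{a,\beta}$. The two agree for constant families but not in general. Equation (5.15) can be restored by a suitable choice of $(\alpha,\theta)$, and the inequality then required in (5.13) is A3\*. The following theorem shows that no other argument can close this gap.

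**Theorem 4.1.** *Let $p=1$, $H_0=N(0,I_2)$, $c=1$ and*

$$J(F)=\int\rho\,dF,\qquad\rho(v)=1-e^{-v^2/2}.$$

*Then A1 and A2 hold, and $T(H_0)=0$. For every sufficiently small $\gamma>0$:*

(a) *minimizers exist for all $H\in\mathcal P(1,\gamma)$, and $B_T(1,\gamma)<\sqrt{6\gamma}$ for any choice of them;*

(b) *there is $\xi\in\mathcal F_\lambda$ such that $m_\xi$ is continuous and strictly increasing, takes the value $d_\xi$, and satisfies $m_\xi^{-1}(d_\xi)>\sqrt{7\gamma}$.*

*Hence the lower bound in (3.2) fails.*

**Remark 4.1.** In this example the corrected bound is asymptotically exact. The proof of (a) gives $B_T(1,\gamma)^2\le(4\sqrt2+o(1))\gamma$ as $\gamma\to0$. Theorem 3.1(b) with $W_{\alpha,\theta}\equiv\gamma H_0$ gives the reverse inequality, by (5.5) and by (5.7) with $\psi$ replaced by $1$.

**Remark 4.2.** The lower bounds for S-, $\tau$- and CM-estimates in Section 4 of AK are deduced from (3.2) using a subclass of $\mathcal F_\lambda$. Theorem 4.1 does not refute those special cases. Theorem 3.1(b) replaces (3.2) for the families satisfying A3\*, which include their $\xi_{10}=\hat\xi$ and the constant family $\lambda H_0$ (their $\xi_{12}$). We make no claim about the other families.

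## 5. Proofs

**Proof of Theorem 3.1.** (a) Let $H\in\mathcal P(c,\gamma)$. Apply (2.1) to the sets $\{|y-\alpha-\theta'x|\le v\}$ and $\{|y|>v\}$. By (3.1), this gives

$$F_{H,\alpha,\theta}\le cF^{\hat\xi}_{\alpha,\theta}+\gamma\delta_0,\qquad F_{H,0,0}\ge cF^{\xi^*}_{0,0}.$$

The function $v\mapsto\inf_{w\ge v}\,[F_{H,0,0}(w)-cF^{\xi^*}_{0,0}(w)]$ is nonnegative, nondecreasing and right-continuous, with limit $\gamma$. It therefore equals $\gamma G$ for some $G\in\mathcal L^+$, and $F_{H,0,0}\ge cF^{\xi^*}_{0,0}+\gamma G$. By A1(a), the minimizing property and A1(c),

$$m_{\hat\xi}(\|T(H)\|)\le J(F_{H,T_0(H),T(H)})\le J(F_{H,0,0})\le J(cF^{\xi^*}_{0,0}+\gamma G)\le d_{\xi^*}.$$

Hence $\|T(H)\|\le m^+_{\hat\xi}(d_{\xi^*})$.

(b) If the claim fails, there is $t$ with $m_\xi(t)<d_\xi$ and $\eta:=t-B_T(c,\gamma)>0$. Choose $(\alpha,\theta)$ with $\|\theta\|=t$ and

$$L:=J(cF^\xi_{\alpha,\theta}+\gamma\delta_0)<d_\xi.$$

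Let $K_n$ be the law of $(y,x)=(\alpha+zt,\ z\theta/t)$, where $z$ is uniform on $[-n,n]$. Put $Q=c(H_0-W_{\alpha,\theta})$ and $H_n=Q+\gamma K_n$. By (2.2), the estimate $(a_n,\beta_n)$ at $H_n$ satisfies $\|\beta_n\|\le t-\eta$.

Under $K_n$, the residual of $(\alpha,\theta)$ is zero. The residual of $(a_n,\beta_n)$ is

$$\alpha-a_n+z\,(t-\beta_n'\theta/t),$$

which is uniform on an interval of length at least $2n\eta$, whatever $a_n$ is. Thus $F_{K_n,a_n,\beta_n}\le V_n$, where $V_n(v)=\min\{v/(n\eta),1\}$. By A1(a) and the minimizing property,

$$J(F_{Q,a_n,\beta_n}+\gamma V_n)\le J(F_{H_n,a_n,\beta_n})\le J(F_{H_n,\alpha,\theta})=L.\tag{5.1}$$

Condition A3\* gives $F_{Q,a_n,\beta_n}\le cF^\xi_{0,0}$, so $J(cF^\xi_{0,0}+\gamma V_n)\le L$. Both $cF^\xi_{0,0}+\gamma V_n$ and $cF^\xi_{0,0}+\gamma U_n$ converge pointwise to $cF^\xi_{0,0}$, which is continuous and has mass $1-\gamma$. Hence A1(b) yields

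$$d_\xi=\lim_n J(cF^\xi_{0,0}+\gamma U_n)\le\lim_n J(cF^\xi_{0,0}+\gamma V_n)\le L,$$

a contradiction. $\square$

The next two proofs use the following consequence of dominated convergence. If $Q\le cH_0$, $\beta_n\to\beta$ and $a_n\to a\in[-\infty,\infty]$, then pointwise

$$F_{Q,a_n,\beta_n}\to F_{Q,a,\beta}\ \text{ if $a$ is finite},\qquad F_{Q,a_n,\beta_n}\to0\ \text{ otherwise}.\tag{5.2}$$

**Proof of Corollary 3.1.** We shrink the fit along a ray, as in Lemma 6 of Berrendero and Zamar (2001). Let $0\le s<t$ and $k=s/t$. Take a minimizing sequence $(a_n,\beta_n)$ for $m(t)$ such that $\beta_n\to\beta$ and $a_n\to a\in[-\infty,\infty]$. Put $b=ka$ if $a$ is finite, and $b=0$ otherwise. By (5.2) and (2.3), $\lim_n F_{a_n,\beta_n}(v)<F_{b,k\beta}(v)$ for all $v>0$. The strict form of A1(b) gives

$$m(t)>J((1-\gamma)F_{b,k\beta}+\gamma\delta_0)\ge m(s).$$

Thus $m$ is strictly increasing, and so $m^-(d)=m^+(d)$. Now apply Theorem 3.1 and Remark 3.2. $\square$

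**Proof of Theorem 3.2.** Let $H\in\mathcal P(c,\gamma)$. We first derive the decomposition of Ando and Kimura (2003). By (2.1), the positive part $N$ of the signed measure $H-cH_0$ has mass at most $\gamma$. So $H-N$ is a measure of mass at least $1-\gamma$ that lies below both $H$ and $cH_0$. Scale it down to a measure $Q$ of mass $1-\gamma$. Then $Q=c(H_0-W)$ and $H=Q+\gamma K$ for some $W\in\mathcal W$ and $K\in\mathcal M$.

By A1(a) and A1(c), for every $(a,\beta)$,

$$m_W(\|T(H)\|)\le J(F_{H,T_0(H),T(H)})\le J(F_{H,a,\beta})\le J(F_{Q,a,\beta}+\gamma\delta_\infty).$$

Taking the infimum over $(a,\beta)$ proves the upper bound.

If the lower bound fails, then $m_W(t)<e_W$ for some $W\in\mathcal W$ and $t>B_T(c,\gamma)$. The derivation of (5.1) did not use A3\*, so (5.1) holds with $Q=c(H_0-W)$ and some $L<e_W$. Pass to a subsequence along which $\beta_n\to\beta$, $a_n\to a\in[-\infty,\infty]$, and the left side of (5.1) converges. Put $b=a$ if $a$ is finite, and $b=0$ otherwise. By (5.2), the limit of $F_{Q,a_n,\beta_n}+\gamma V_n$ is continuous and at most $F_{Q,b,\beta}$. Then A1(b) gives

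$$L\ge J(F_{Q,b,\beta}+\gamma\delta_\infty)\ge e_W,$$

a contradiction. $\square$

**Proof of Theorem 4.1.** Condition A2 is clear. Condition A1, including its strict parts, follows from dominated convergence and the identity

$$J(F)=\int_0^\infty(1-F(v))\,ve^{-v^2/2}\,dv.$$

Expectations below are under $H_0$. Write $\mu=\alpha+\theta x$ and $r=(\alpha^2+\theta^2)^{1/2}$, so that $E\mu^2=r^2$ and $E\mu^4\le3r^4$. Put

$$q=\rho(y-\mu)-\rho(y),\qquad\text{so that}\quad|q|\le\min(1,|\mu|).\tag{5.3}$$

Since $y-\mu\sim N(-\alpha,1+\theta^2)$,

$$\Delta(\alpha,\theta):=Eq=\frac1{\sqrt2}-\frac1{\sqrt{2+\theta^2}}\exp\Big(-\frac{\alpha^2}{4+2\theta^2}\Big).\tag{5.4}$$

Thus $\Delta>0$ away from the origin, which gives $T(H_0)=0$. Moreover $\Delta(\alpha,\theta)\ge\Delta(0,\theta)$, so $\Delta\to0$ forces first $\theta\to0$ and then $\alpha\to0$. Near the origin,

$$\Delta(\alpha,\theta)=\frac{r^2}{4\sqrt2}+O(r^4).\tag{5.5}$$

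(a) Let $H\in\mathcal P(1,\gamma)$. In the Jordan decomposition $H-H_0=N^+-N^-$, the two parts have equal mass, at most $\gamma$, and $N^-\le H_0$. Consider any $(\alpha,\theta)$ with $J(F_{H,\alpha,\theta})\le J(F_{H,0,0})$, that is, with $\int q\,dH\le0$. By (5.3) and Hölder's inequality,

$$\Delta(\alpha,\theta)\le\int|q|\,dN^++\int|q|\,dN^-\le\gamma+\min\{\gamma,\ 3^{1/4}\gamma^{3/4}r\}.$$

Let $\gamma\to0$. The following estimates are uniform over such $H$ and $(\alpha,\theta)$. First, $\Delta\le2\gamma$, so $r=O(\gamma^{1/2})$ by (5.4) and (5.5). Substituting this back gives $\Delta\le\gamma+O(\gamma^{5/4})$, and therefore

$$r^2\le(4\sqrt2+o(1))\gamma.$$

For small $\gamma$, the continuous function $(\alpha,\theta)\mapsto J(F_{H,\alpha,\theta})$ thus has a nonempty bounded sublevel set, so it attains its minimum. Every minimizer obeys the last estimate, and $4\sqrt2<6$.

(b) Here $\lambda=\gamma$. Let $\phi$ be the standard normal density, let $f_{\alpha,\theta}$ be the density of $F_{\alpha,\theta}$, and put $w=e^{-r^2/2}$. By $\cosh\ge1$ and Jensen's inequality,

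$$f_{\alpha,\theta}(v)=2\phi(v)\,E\big[e^{-\mu^2/2}\cosh(v\mu)\big]\ge w\,f_{0,0}(v).$$

Define

$$\psi(r)=\frac{1-w}{1-w+\gamma w},\qquad g_{\alpha,\theta}=(1-\gamma)\big[(1-\psi(r))f_{0,0}+\psi(r)f_{\alpha,\theta}\big].$$

The function $\psi$ is continuous and increases strictly from $0$ to $1$. The function $g_{\alpha,\theta}$ is positive and has integral $1-\gamma$. It also satisfies

$$\frac{g_{\alpha,\theta}}{f_{\alpha,\theta}}\le\frac{(1-\gamma)(\gamma+1-w)}{1-w+\gamma w}=\frac{1-w+\gamma w-\gamma^2}{1-w+\gamma w}\le1.$$

Hence

$$dW_{\alpha,\theta}=\Big[1-\frac{g_{\alpha,\theta}}{f_{\alpha,\theta}}\big(|y-\alpha-\theta x|\big)\Big]\,dH_0$$

defines a family $\xi$ in $\mathcal W$ for which $F^\xi_{\alpha,\theta}$ has density $g_{\alpha,\theta}$. That is,

$$F^\xi_{\alpha,\theta}=(1-\gamma)\big[F_{0,0}-\psi(r)\,(F_{0,0}-F_{\alpha,\theta})\big].\tag{5.6}$$

Fix $v>0$. Both $\psi(r)$ and $F_{0,0}(v)-F_{\alpha,\theta}(v)$ vanish at the origin and increase strictly along rays, the latter by (2.3). Also $F^\xi_{\alpha,\theta}(v)>0$. So both parts of A3 hold, and $\xi\in\mathcal F_\lambda$.

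Put $J_0=E\rho(y)$. By (5.6),

$$J(F^\xi_{\alpha,\theta}+\gamma\delta_0)=(1-\gamma)\big[J_0+\psi(r)\Delta(\alpha,\theta)\big],\qquad d_\xi=(1-\gamma)J_0+\gamma.$$

For fixed $\theta$, the nonnegative factors $\psi(r)$ and $\Delta(\alpha,\theta)$ are both smallest at $\alpha=0$. Therefore

$$m_\xi(t)-d_\xi=(1-\gamma)\psi(t)\Delta(0,t)-\gamma.\tag{5.7}$$

This function is continuous and increases strictly from $-\gamma$ to $(1-\gamma)/\sqrt2-\gamma$. For small $\gamma$ it thus has exactly one zero.

Finally, take $t=\sqrt{7\gamma}$ and let $\gamma\to0$. Then $(1-w)/\gamma\to7/2$, so $\psi(t)\to7/9$. By (5.5),

$$\frac{m_\xi(\sqrt{7\gamma})-d_\xi}{\gamma}\ \longrightarrow\ \frac79\cdot\frac7{4\sqrt2}-1=\frac{49}{36\sqrt2}-1<0.$$

Hence $m_\xi^{-1}(d_\xi)>\sqrt{7\gamma}$ for all sufficiently small $\gamma$. $\square$
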